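\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\mas}{\operatorname{mas}}
\newcommand{\tto}{\overset{t}{\to}}

\title{Thompson Sampling for Graphical Bandits\\ Without the Information Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Bayesian bandits in which a hidden, time-varying graph determines which rewards are observed. Liu, Zheng and Shroff proved that on undirected graphs the regret of Thompson Sampling is at most $\sqrt{\frac12 H\sum_t\beta_0(G_t)}$, where $H$ is the prior entropy of the optimal action and $\beta_0$ is the independence number. They also proved bounds for directed graphs. We give a short proof of these results, with the same constants and with no independence assumption on the rewards. The regret is the mean of one of $K$ martingales, selected by the optimal action, and Hoeffding's lemma and Jensen's inequality bound this mean directly. The graph inequalities, which the original proof cites, follow from two counts on a random sample of vertices. The same argument shows that on directed graphs Thompson Sampling attains the independence-number rate, up to logarithmic factors, without added exploration.
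\end{abstract}

\section{Introduction}

In a graphical bandit, a decision maker repeatedly picks one of $K$ actions, collects its reward, and also sees the rewards of its out-neighbors in a feedback graph. Such side observations arise, for instance, when a sale at one price shows that every lower price would have been accepted too. Thompson Sampling \citep{thompson} suits this model because it can use whatever is observed without being told the graph.

\citet{lzs} bounded the Bayesian regret of Thompson Sampling (TS-N) and of its mixture with uniform sampling (TS-U). Their proof has two layers. The first compares regret with information gain in every round, and the second bounds the resulting ratio by a graph parameter. Both layers rely on lemmas from earlier papers.

In this work, we replace each layer by a direct argument (see Table~\ref{tab}). Only Hoeffding's lemma and Jensen's inequality are used without proof. Our contributions are as follows.
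\begin{itemize}
\item We derive both theorems of \citet{lzs} from a single inequality (Proposition~\ref{prop}) by substituting a weight. The proof uses no mutual information or divergence, and it does not track any potential function of the posterior.
\item We obtain all three graph inequalities needed for their corollaries by sampling vertices independently. The draws that no \emph{earlier} draw observes form an acyclic set (Lemma~\ref{lem:mas}). The draws that no \emph{other} draw observes form an independent set (Lemma~\ref{lem:ind}).
\item With one more choice of weight, we show that TS-N already has the rate that was proved for TS-U on directed graphs (Theorem~\ref{thm:dir}).
\end{itemize}

\begin{table}[t]
\caption{Ingredients of the two proofs}\label{tab}
\centering\small
\begin{tabular}{|p{0.22\textwidth}|p{0.44\textwidth}|p{0.24\textwidth}|}
\hline
Step & \citet{lzs} and the results cited there & This paper\\\hline
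Regret in terms of the quantity $Q_t$ of (\ref{eq:Q}) & Superadditivity of information gain, divergence form of mutual information, Pinsker's inequality, Cauchy--Schwarz twice, telescoping of posterior entropies & Hoeffding's lemma, Jensen's inequality\\\hline
$Q_t\le\mas$, and $Q_t\le\beta_0$ if undirected & Two cited lemmas & One count\\\hline
$Q_t=\tilde O(\beta_0)$ if directed, with exploration & Rounding of the weights, blow-up of vertices into cliques, an in-degree lemma based on Tur\'an's theorem & One count and a harmonic sum\\\hline
\end{tabular}
\end{table}

\subsection{Related Work}

Graph feedback was introduced by \citet{mannor}, and \citet{cohen} studied the case of hidden graphs. \citet{tossou} and \citet{lbs} used the information ratio of \citet{rvr} to bound the Bayesian regret of Thompson Sampling by clique cover numbers. \citet{lzs} reached the independence number, using graph lemmas of \citet{mannor}, \citet{alon14} and \citet{alon15}. Frequentist bounds were later given by \citet{ltw}.

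The closest later analysis is that of \citet{zl}. They insert importance-weighted estimates into the Bayesian regret, and we take that idea from them. They then compare each posterior update with a mirror descent step, bound the stability of that step, and telescope Bregman divergences. With the entropy potential and bandit feedback, they obtain $\sqrt{2KT\log K}$, twice the bound that Theorem~\ref{thm:tsn} gives. Our proof needs none of these three steps. \citet{bs} remove assumptions of independence between coordinates while keeping the information ratio, by means of a coordinate-wise entropy.

Our tools also have precedents. Proposition~\ref{prop} is a martingale form of the selection bias bound of \citet{rz}, with entropy in place of mutual information. It is proved like the usual sub-Gaussian maximal inequality. The proof of Lemma~\ref{lem:mas} is a weighted form of the random-order proof of the Caro--Wei bound \citep{as}; see \citet{gruber} for digraphs. Lemma~\ref{lem:ind} uses the leave-one-out symmetry familiar from \citet{good} and \citet{hlw}. The weight in Theorem~\ref{thm:dir} is the mean of the truncated geometric resampling weight of \citet{nb}, and it plays the part of the implicit exploration of \citet{kocak}. What we add is the combination of these tools into a short and complete proof.

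\section{Problem Formulation}

\subsection{Stochastic Bandit Model}
Let $\cK=\{1,\dots,K\}$. A distribution $p^*$ on $[0,1]^K$ is drawn from a known prior. Given $p^*$, the reward vectors $Y_t=(Y_{t,a})_{a\in\cK}$ are i.i.d.\ with law $p^*$, and $A^*$ is an action with the largest mean under $p^*$. The Bayesian regret of the actions $A_1,\dots,A_T$ is
\[
\E[R(T)]=\sum_{t=1}^T\E[Y_{t,A^*}-Y_{t,A_t}].
\]

\subsection{Graph Feedback Model}
Fix directed graphs $G_1,\dots,G_T$ on $\cK$, each with a loop at every vertex. We write $b\tto a$ for an arc of $G_t$. In round $t$, the decision maker sees the pairs $(a,Y_{t,a})$ with $A_t\tto a$. A graph is \emph{undirected} if its arc relation is symmetric.

\begin{definition}
The \emph{independence number} $\beta_0(G)$ is the largest size of a vertex set that spans no arcs other than loops.
\end{definition}

\begin{definition}
The \emph{maximum acyclic subgraph number} $\mas(G)$ is the largest size of a vertex set that spans no directed cycles other than loops.
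\end{definition}

\subsection{Randomized Policies}
Let $\cF_t$ be generated by the actions and observations before round $t$, and write $\E_t=\E[\,\cdot\mid\cF_t]$. A policy draws $A_t$ from an $\cF_t$-measurable distribution $\pi_t$ using fresh randomness. Thus
\begin{equation}\label{eq:fresh}
A_t\text{ is independent of }(A^*,Y_t)\text{ given }\cF_t.
\end{equation}
The posterior of the optimal action is $\alpha_t(a)=\PP(A^*=a\mid\cF_t)$. Its prior entropy is $H(\alpha_1)=-\E\log\alpha_1(A^*)\le\log K$, with natural logarithms. The centered reward and the observation probability of action $a$ are
\[
\xi_t(a)=Y_{t,a}-m_t(a),\quad\text{where } m_t(a)=\E_t[Y_{t,a}],
\qquad\text{and}\qquad
q_t(a)=\sum_{b:\,b\tto a}\pi_t(b).
\]
The loops give $q_t(a)\ge\pi_t(a)$, so that
\begin{equation}\label{eq:Q}
Q_t(\pi_t)=\sum_{a:\,\pi_t(a)>0}\frac{\pi_t(a)}{q_t(a)}
\end{equation}
is well defined and at most $K$.

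\subsection{Thompson Sampling}
TS-N is the policy $\pi_t=\alpha_t$. TS-U with parameter $\epsilon\in[0,1]$ is the policy $\pi_t=(1-\epsilon)\alpha_t+\epsilon/K$. Since $\sum_a\alpha_t(a)m_t(a)=\E_t[m_t(A^*)]$, the conditional regret of one draw from $\alpha_t$ is
\begin{equation}\label{eq:match}
\sum_{a\in\cK}\alpha_t(a)\,\E_t[Y_{t,A^*}-Y_{t,a}]=\E_t[\xi_t(A^*)].
\end{equation}

\section{Vanilla Thompson Sampling}

In this section, we bound the regret of TS-N. For a fixed action $a$, the centered reward $\xi_t(a)$ has mean zero. By (\ref{eq:match}), the regret is exactly the bias created by substituting $A^*$ for $a$. The following proposition limits that bias. All proofs are in the appendices.

\begin{proposition}\label{prop}
Consider any policy and any $\cF_t$-measurable weights $w_t(a)\in[0,\infty)$ for which $V=\sum_{t=1}^T\E[q_t(A^*)w_t(A^*)^2]$ is finite. Then
\[
\sum_{t=1}^T\E[q_t(A^*)w_t(A^*)\xi_t(A^*)]\le\sqrt{\tfrac12\,V H(\alpha_1)}.
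\]
\end{proposition}

The weights belong to the analysis only, so they may depend on the hidden graphs. The choice $w_t=1/q_t$ gives the main theorem.

\begin{theorem}[{\citealp[Theorem~1]{lzs}}]\label{thm:tsn}
For TS-N,
\[
\E[R(T)]\le\sqrt{\frac12\sum_{t=1}^T\E[Q_t(\alpha_t)]\,H(\alpha_1)}.
\]
\end{theorem}

To bound $Q_t$, fix a graph $G$ on $\cK$ with all loops and a distribution $\pi$, and define $q$ and $Q$ from them as above. Let
\[
u_n=\sum_{a\in\cK}\pi(a)(1-q(a))^n\qquad(n\ge0,\ \text{with }0^0=1).
\]
This is the probability that a draw from $\pi$ is observed by none of $n$ further independent draws. Summing the geometric series gives
\begin{equation}\label{eq:series}
Q=\sum_{n\ge0}u_n.
\end{equation}

\begin{lemma}[\citealp{mannor,alon14}]\label{lem:mas}
We have $Q\le\mas(G)$. If $G$ is undirected, then $Q\le\beta_0(G)$.
\end{lemma}

Substituting Lemma~\ref{lem:mas} into Theorem~\ref{thm:tsn} gives Corollaries~1 and~2 of \citet{lzs}.

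\begin{corollary}\label{cor:tsn}
For TS-N,
\[
\E[R(T)]\le\sqrt{\frac12\sum_{t=1}^T\mas(G_t)\,H(\alpha_1)}.
\]
If the graphs are undirected, the same bound holds with $\beta_0(G_t)$ in place of $\mas(G_t)$.
\end{corollary}

\begin{remark}
Our proofs allow any joint law of $(A^*,Y_1,\dots,Y_T)$ with rewards in $[0,1]$. The original proof bounds the information in several rewards from below by the sum of the information in each, which can fail when the rewards are dependent under the posterior. For example, let $p^*$ be a point mass at $(1,0)$ or at $(0,1)$, with equal probabilities. Each reward carries $\log2$ of information about $A^*$, and so does the pair.
\end{remark}

\section{Thompson Sampling with Exploration}

In this section, we turn to bounds in terms of $\beta_0$ for directed graphs, where $\mas$ can be as large as $K$ even if $\beta_0=1$. For TS-U, we take $w_t=(1-\epsilon)/q_t$ in Proposition~\ref{prop}.

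\begin{theorem}[{\citealp[Theorem~2]{lzs}}]\label{thm:tsu}
For TS-U,
\[
\E[R(T)]\le\epsilon T+\sqrt{\frac12\sum_{t=1}^T\E[Q_t(\pi_t)]\,H(\alpha_1)}.
\]
\end{theorem}

In a directed graph, the independence number controls the series (\ref{eq:series}) term by term.

\begin{lemma}\label{lem:ind}
We have $u_n\le\beta_0(G)/(n+1)$ for all $n\ge0$. Consequently, if $\pi(a)\ge\eta>0$ for all $a$, then $Q\le\beta_0(G)\,(2+\log(1/\eta))$.
\end{lemma}

The second assertion implies the bound $4\beta_0\log(4K/(\beta_0\eta))$ of \citet[Lemma~5]{alon15}, which the original proof cites. Taking $\eta=\epsilon/K$ yields the following result.

\begin{corollary}\label{cor:tsu}
For TS-U with $\epsilon=1/\sqrt T$,
\[
\E[R(T)]\le\sqrt T+\sqrt{\frac{2+\log(K\sqrt T)}{2}\sum_{t=1}^T\beta_0(G_t)\,H(\alpha_1)}.
\]
\end{corollary}

\begin{remark}
This is Corollary~3 of \citet{lzs} with explicit constants. There the term $\sqrt T$ is absorbed into the $O(\cdot)$ notation. As $\sum_t\beta_0(G_t)\ge T$, this is valid when $H(\alpha_1)$ is bounded away from zero or is replaced by $\log K$. Some additive term is needed in general, since uniform sampling incurs regret even when $H(\alpha_1)=0$.
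\end{remark}

Exploration was used only to cut off the tail of (\ref{eq:series}). We can instead cut off the series $1/q_t=\sum_n(1-q_t)^n$ in the weights and leave the algorithm unchanged.

\begin{theorem}\label{thm:dir}
For TS-N and arbitrary directed graphs,
\[
\E[R(T)]\le1+\sqrt{\frac{1+\log(KT)}{2}\sum_{t=1}^T\beta_0(G_t)\,H(\alpha_1)}.
\]
\end{theorem}

We have not found this bound in the literature. It agrees with the experiments of \citet{lzs}, in which TS-N did better than TS-U even on directed graphs.

\section{Conclusion}

The regret bounds of \citet{lzs} for TS-N and TS-U follow from one exponential moment bound and two counts on a random sample. The proof keeps their constants, allows dependent rewards, and shows that their rate for directed graphs holds without forced exploration. It bypasses their intermediate bound on the information ratio, so we do not revisit their remark on information directed sampling, which rests on that bound.

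\appendix

\section{Proof of Proposition~\ref{prop}}

Hoeffding's lemma \citep{hoeffding} states that if $X$ has mean zero and lies in an interval of length one, then $\E e^{sX-s^2/8}\le1$ for every real $s$. Fix $\lambda>0$ and put
\[
S(a)=\sum_{t=1}^T\mathbf 1\{A_t\tto a\}\Big(\lambda w_t(a)\xi_t(a)-\tfrac18\lambda^2w_t(a)^2\Big).
\]
The $t$-th summand is $\cF_{t+1}$-measurable, because it involves $Y_{t,a}$ only when that reward is observed. Given $\cF_t$ and $A_t$, the variable $\xi_t(a)$ has mean zero by (\ref{eq:fresh}) and lies in an interval of length one. The exponential of the $t$-th summand therefore has conditional mean at most one. Conditioning successively for $t=T,\dots,1$ gives $\E e^{S(a)}\le1$ for each fixed $a$. Hence
\begin{align*}
\lambda\sum_{t=1}^T\E[q_t(A^*)w_t(A^*)\xi_t(A^*)]-\frac{\lambda^2V}{8}-H(\alpha_1)
&\overset{(a)}{=}\E\log\big(\alpha_1(A^*)e^{S(A^*)}\big)\\
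&\overset{(b)}{\le}\log\E\sum_{a\in\cK}\alpha_1(a)e^{S(a)}\le0.
\end{align*}
Step $(a)$ uses $\PP(A_t\tto A^*\mid\cF_t,A^*,Y_t)=q_t(A^*)$, which holds by (\ref{eq:fresh}); all terms are integrable because $V<\infty$. Step $(b)$ bounds one nonnegative term by the whole sum and applies Jensen's inequality. The sum in the proposition is thus at most $H(\alpha_1)/\lambda+\lambda V/8$, whose infimum over $\lambda>0$ is $\sqrt{VH(\alpha_1)/2}$.\qed

\section{Proof of Theorem~\ref{thm:tsn}}

Take $w_t(a)=1/q_t(a)$, or $0$ if $q_t(a)=0$. Almost surely $q_t(A^*)\ge\alpha_t(A^*)>0$. The left side of Proposition~\ref{prop} is then $\sum_t\E[\xi_t(A^*)]$, which equals $\E[R(T)]$ by (\ref{eq:fresh}) and (\ref{eq:match}). Also $\E_t[1/q_t(A^*)]=Q_t(\alpha_t)$, so $V=\sum_t\E[Q_t(\alpha_t)]\le KT$.\qed

\section{Proof of Lemma~\ref{lem:mas}}

Draw $X_0,X_1,\dots$ independently from $\pi$, and mark the index $n$ if there is no $j<n$ with $X_j\to X_n$. This has probability $u_n$, so by (\ref{eq:series}) the expected number of marks is $Q$. The marked draws are distinct vertices, because of the loops. Every arc between two of them goes from the later draw to the earlier one, so there are at most $\mas(G)$ of them. If $G$ is undirected, no such arc can exist, and there are at most $\beta_0(G)$.\qed

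\section{Proof of Theorem~\ref{thm:tsu}}

The case $\epsilon=0$ is Theorem~\ref{thm:tsn}, so let $\epsilon>0$. Then $q_t>0$. A uniform draw has regret at most one, so (\ref{eq:fresh}) and (\ref{eq:match}) give
\[
\E[R(T)]\le\epsilon T+\sum_{t=1}^T\E[(1-\epsilon)\xi_t(A^*)].
\]
Apply Proposition~\ref{prop} to the sum, with $w_t=(1-\epsilon)/q_t$. Since $(1-\epsilon)^2\alpha_t\le\pi_t$, we have $\E_t[q_t(A^*)w_t(A^*)^2]=\sum_a(1-\epsilon)^2\alpha_t(a)/q_t(a)\le Q_t(\pi_t)$.\qed

\section{Proof of Lemma~\ref{lem:ind}}

Draw $X_0,\dots,X_n$ independently from $\pi$, and mark the index $i$ if there is no $j\ne i$ with $X_j\to X_i$. Each index is marked with probability $u_n$. The marked draws are distinct vertices, and no arc joins two of them. Hence $(n+1)u_n\le\beta_0(G)$.

If $\pi\ge\eta$, then $q\ge\eta$. With $N=\lfloor1/\eta\rfloor$,
\[
Q=\sum_{n<N}u_n+\sum_{a\in\cK}\pi(a)\frac{(1-q(a))^N}{q(a)}
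\le\beta_0(G)(1+\log N)+\frac{u_N}{\eta}.
\]
The last term is at most $\beta_0(G)$, because $(N+1)\eta\ge1$.\qed

\section{Proof of Theorem~\ref{thm:dir}}

Let $N=KT$ and $w_t=\sum_{n<N}(1-q_t)^n$, so that $q_tw_t=1-(1-q_t)^N\le1$. Given $\cF_t$, the law of $A^*$ is $\pi_t$, so Lemma~\ref{lem:ind} gives $\E[(1-q_t(A^*))^n]\le\beta_0(G_t)/(n+1)$. Using $\xi_t\le1$ in the second line, we obtain
\begin{align*}
\E[q_t(A^*)w_t(A^*)^2]&\le\E[w_t(A^*)]\le\beta_0(G_t)(1+\log N),\\
\E[\xi_t(A^*)]&\le\E[q_t(A^*)w_t(A^*)\xi_t(A^*)]+\frac{\beta_0(G_t)}{N+1}.
\end{align*}
Sum the second line over $t$. Its left side becomes $\E[R(T)]$, and its last terms add up to at most $KT/(N+1)<1$. Proposition~\ref{prop}, with $V$ bounded by the first line, handles the remaining sum.\qed

\end{document}
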